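# The sharp quantitative equivalence of Single-Topic and LDA models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chierichetti, Panconesi and Vattani proved that two sets of $K$ topics induce the same distribution on documents of length $\ell$ under Latent Dirichlet Allocation (LDA) if and only if they do so under the Single Topic model. We find the optimal quantitative form of this equivalence. If the Dirichlet parameters add up to $a$, passing from LDA to Single Topic multiplies total variation distances by at most an explicit constant $\Lambda_\ell(a)=\Theta(\ell^{2a})$, for every vocabulary and every number of topics, and no smaller constant works. The best earlier bound known to us is exponential in $\ell$.

We then find the order of the optimal constant for each fixed $K\ge2$. It is $\ell^{\min\{a,2K-3\}}$ for general Dirichlet priors. For the symmetric prior of parameter $\alpha$ it is $\ell^{\gamma}$, where $\gamma=\max_j\min\{j,(K-j)\alpha\}$. Finally, we carry out the reduction on a finite corpus, with a variance of optimal order among unbiased estimators.

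## 1 Introduction

This paper studies how much accuracy is lost when topic reconstruction under Latent Dirichlet Allocation (LDA) [4] is reduced to topic reconstruction under the Single Topic model [13]. Chierichetti, Panconesi and Vattani [5] showed that the document distribution of either model determines that of the other. Their theorem concerns exact distributions, which a corpus never provides. Moreover, the formula leading from LDA to Single Topic is an alternating sum whose coefficients have exponentially large total weight. This leaves open the possibility that models which are easy to tell apart from single-topic documents are exponentially close under LDA. We show that this never happens, and we determine the true loss.

Let us recall the two models. There are topics $p_1,\dots,p_K$, each a distribution over $m$ words, and weights $w_1,\dots,w_K$ summing to one. We write $\tau$ for this data. A single-topic document picks one topic according to $w$ and draws $\ell$ words from it. An LDA document picks $\theta\sim\mathrm{Dir}(aw_1,\dots,aw_K)$ and draws $\ell$ words from $\sum_k\theta_kp_k$. Call the two distributions $\mathcal S_\ell^\tau$ and $\mathcal D_\ell^\tau$. The setting of [5] is the uniform one, where $w_k=1/K$ and $a=K\alpha$. As there, $a$ is known. We ask for the least $\kappa$ such that

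$$\|\mathcal S_\ell^\tau-\mathcal S_\ell^{\tilde\tau}\|_1\le\kappa\,\|\mathcal D_\ell^\tau-\mathcal D_\ell^{\tilde\tau}\|_1\qquad\text{for all }\tau,\tilde\tau. \tag{1}$$

Any finite $\kappa$ gives the implication from LDA to Single Topic in [5]. Do, Chakraborty, Terhorst and Nguyen [7] obtained (1) with a constant exponential in $\ell$, and the opposite inequality with a constant logarithmic in $\ell$.

Our first result (Theorems 4 and 7) is that, over all vocabularies and all numbers of topics, the least constant is exactly

$$\Lambda_\ell(a):=\frac{2a(2a+1)\cdots(2a+\ell-1)-a(a+1)\cdots(a+\ell-1)}{a\,(\ell-1)!}\ \sim\ \frac{\ell^{2a}}{a\,\Gamma(2a)}.$$

For $a=1$ this is $\ell^2$, whereas the bound of [7] grows like $2^\ell$.

The examples that approach $\Lambda_\ell(a)$ use many topics. Our second result (Theorem 13) treats each fixed $K\geq 2$. With arbitrary weights, the least constant is $\Theta(\ell^{\min\{a,\,2K-3\}})$. In the uniform setting of [5] it is

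$$\Theta(\ell^{\gamma}),\qquad \gamma=\gamma(K,\alpha):=\max_{j\in\{1,\dots,K\}}\min\{j,\ (K-j)\alpha\}.$$

For instance, $\gamma=\lfloor K/2\rfloor$ when $\alpha=1$. The hidden constants depend only on $K$ and $a$, and the orders are the same for every vocabulary size $m\ge2$. We assume nothing about the separation or the rank of the topics.

Our third result concerns samples (Theorems 14 and 15). From $N\ge2\ell\Lambda_\ell(a)^2$ LDA documents, the single-topic probability of any event can be estimated without bias and with variance $O(\ell^{4a}/N)$, regardless of $m$ and $K$. In the worst case, no unbiased estimator achieves a smaller order. This result concerns the number of documents, and we make no claim about running time.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 computes the exact constant. Sections 5 and 6 prove the upper and the lower bounds for $K$ topics, and Section 7 treats finite corpora.

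## 2 Related Work

For documents of two or three words, the passage from LDA moments to single-topic moments underlies the spectral algorithm of Anandkumar et al. [2]. The equivalence at every length, for symmetric priors, is from [5]. Almanza et al. [1] showed that the reduction preserves approximations, and built reconstruction algorithms on it. The generating function behind these formulas is the Markov–Krein identity for Dirichlet means [6, 10].

The closest work is that of Do et al. [7]. They extend the equivalence to asymmetric priors, and their Proposition 1(b) states (1) with a constant equal to $\ell/a$ times the coefficient of $z^\ell$ in $-\log(2-(1-z)^{-a})$. This grows like $(1-2^{-1/a})^{-\ell}$. (As printed, their constant appears to omit a factor counting the blocks of a partition: at $\ell=2$ it is $2a+1$, while the optimum is $3a+1$. Restoring the factor does not change the exponential rate.)

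Nguyen and Ho [12] use the first $2K$ moments to bound errors in the parameters by distances between LDA distributions, even when $a$ is unknown. Their bounds degrade as topics approach one another, and the number $2K-3$ appears there as a power of the separation. Inequality (1) instead compares two document distributions, uniformly over all topics.

We also borrow some tools. Grouping mixture components by scale, and building lower bounds by matching moments, are standard [8, 14]; matched power sums are used in [5]. The norm in Section 5.2 is of the mixed $L^1$–$L^2$ kind that Avital et al. [3] use to describe the distance between two product distributions. Section 7 uses Hoeffding's decomposition of a $U$-statistic [9].

## 3 Preliminaries

The vocabulary is $\mathcal V=[m]$, and a topic is a probability vector in $\mathbf R^m$. A *model* is a finitely supported probability measure $\tau=\sum_{k=1}^Kw_k\delta_{p_k}$ on topics, with all $w_k>0$. Topics may be repeated. The model is *uniform* if $w_k=1/K$ for all $k$. We fix $a>0$ throughout.

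**Single-topic documents.** Their distribution is $\mathcal S^\tau_\ell=\sum_kw_kp_k^{\otimes\ell}$.

**LDA documents.** Their distribution is $\mathcal D^\tau_\ell=\mathbb E\,(\sum_k\theta_kp_k)^{\otimes\ell}$, where $\theta\sim\mathrm{Dir}(aw)$.

**Definition 1.** *Let $\kappa_\ell(a)$ be the least constant for which (1) holds over all vocabularies and all pairs of models. Let $\kappa_\ell(a,K)$ be the least constant for pairs of models with $K$ topics, and $\kappa^{\rm u}_\ell(a,K)$ the least constant for pairs of uniform models with $K$ topics.*

### 3.1 Notation

We write $\langle x,y\rangle=\sum_ix_iy_i$, without conjugation. Let $b_n(c)=c(c+1)\cdots(c+n-1)/n!$ be the coefficient of $z^n$ in $(1-z)^{-c}$. For fixed real $c$ we have $|b_n(c)|=O((n+1)^{c-1})$, and $b_n(c)\sim n^{c-1}/\Gamma(c)$ if $c>0$. In this notation,

$$\Lambda_\ell:=\Lambda_\ell(a)=\frac\ell a\big(b_\ell(2a)-b_\ell(a)\big)=2b_{\ell-1}(2a+1)-b_{\ell-1}(a+1).$$

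Note that $\Lambda_1=1$ and $\Lambda_{\ell+1}-\Lambda_\ell=2b_\ell(2a)-b_\ell(a)>0$.

We identify an exchangeable signed measure $\mu$ on $\mathcal V^n$ with the homogeneous polynomial $\sum_d\mu(d)f_{d(1)}\cdots f_{d(n)}$ in the variables $f=(f_1,\dots,f_m)$. Thus $p^{\otimes n}$ becomes $\langle p,f\rangle^n$. The norm $\|\mu\|_1$ equals the sum of the absolute values of the coefficients, so it is submultiplicative. Deleting the last word of a document acts as $\frac1n\sum_i\partial/\partial f_i$. This operation does not increase the norm, and it maps $\mathcal S_n^\tau$ to $\mathcal S^\tau_{n-1}$ and $\mathcal D^\tau_n$ to $\mathcal D^\tau_{n-1}$.

For a formal power series $F$, we write $F_n$ or $[F]_n$ for its part of degree $n$, and we set $\mathcal EF=\sum_nnF_n$. The operator $\mathcal E$ is a derivation.

When two models $\tau,\tilde\tau$ are compared, a tilde marks the objects attached to the second one, and

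$$\eta:=\|\mathcal D_\ell-\tilde{\mathcal D}_\ell\|_1 .$$

By deleting words, $\|\mathcal D_n-\tilde{\mathcal D}_n\|_1\le\eta$ for all $n\le\ell$.

### 3.2 Two identities

To a model we attach the series

$$G=\sum_{n\ge0}b_n(a)\,\mathcal D_n,\qquad L=\sum_{n\ge1}\frac{\mathcal S_n}{n}.$$

They are related by the Markov–Krein identity.

**Lemma 2** ([6, 10])**.** $G=\prod_k(1-\langle p_k,f\rangle)^{-aw_k}=\exp(aL)$.

*Proof.* For $\nu\in\mathbf N^K$ with sum $n$, the formula for Dirichlet moments reads $b_n(a)\binom n\nu\mathbb E\,\theta^\nu=\prod_kb_{\nu_k}(aw_k)$. Multiplying by $\prod_k\langle p_k,f\rangle^{\nu_k}$ and summing over $\nu$ gives the first equality. Expanding the logarithms gives the second. □

We will compare two models through the following identity.

**Observation 3.** *Let $\Delta=G-\tilde G$. For any derivation $F\mapsto F'$,*

$$\frac{G'}G-\frac{\tilde G'}{\tilde G}=\frac1G\Big(\Delta'-\Delta\,\frac{\tilde G'}{\tilde G}\Big).$$

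*Proof.* The bracket equals $G'-G\tilde G'/\tilde G$. □

## 4 The exact constant for any number of topics

The exponential bound arises when $\log G$ is expanded in powers of $G-1$ and each term is bounded separately. We avoid this expansion. Since $1/G=\exp(-aL)$, the series $1/G$ obeys the same coefficient bounds as $G$, and Observation 3 needs nothing more.

**Theorem 4.** *For any two models and any $\ell\geq1$, $\ \|\mathcal S_\ell-\tilde{\mathcal S}_\ell\|_1\le\Lambda_\ell\,\|\mathcal D_\ell-\tilde{\mathcal D}_\ell\|_1$.*

*Proof.* Write $F\ll\phi(z)$ if, for each $n\le\ell$, $\|F_n\|_1$ is at most the coefficient of $z^n$ in $\phi$. This relation is preserved by sums, by products and by $\mathcal E$. Let $B=(1-z)^{-a}$. From $L,\tilde L\ll-\log(1-z)$ and $\Delta_0=0$ we get

$$G^{-1}=\exp(-aL)\ll B,\qquad a\,\mathcal E\tilde L\ll\frac{az}{1-z}=\frac{\mathcal EB}B,\qquad\Delta\ll\eta\,(B-1).$$

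By Lemma 2 and Observation 3,

$$a\,\mathcal E(L-\tilde L)=G^{-1}\big(\mathcal E\Delta-a\Delta\,\mathcal E\tilde L\big)\ll\eta\,\big(B\,\mathcal EB+(B-1)\,\mathcal EB\big)=\eta\,\mathcal E(B^2-B).$$

In degree $\ell$ this says that $a\|\mathcal S_\ell-\tilde{\mathcal S}_\ell\|_1\le\eta\,\ell\,(b_\ell(2a)-b_\ell(a))$. □

The left inequality below is due to Do et al. [7, Proposition 1(a) and Remark 3]. Together with Theorem 4 it makes the equivalence of [5] polynomially stable in both directions.

**Corollary 5.** *For any two models,*

$$\Big(\sum_{i=0}^{\ell-1}\frac a{a+i}\Big)^{-1}\|\mathcal D_\ell-\tilde{\mathcal D}_\ell\|_1\le\|\mathcal S_\ell-\tilde{\mathcal S}_\ell\|_1\le\Lambda_\ell\,\|\mathcal D_\ell-\tilde{\mathcal D}_\ell\|_1.$$

### 4.1 Tightness of the constant

We first show that the difference of two nearby LDA distributions can point in any direction.

**Lemma 6.** *Let $\tau_0$ be a model with series $G$. Let $\mu$ be an exchangeable signed measure on $\mathcal V^\ell$ of total mass zero, with marginals $\mu_n$ on $\mathcal V^n$. There are models $\tau_\epsilon,\tilde\tau_\epsilon$, tending to $\tau_0$ as $\epsilon\downarrow0$, such that*

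$$\mathcal D_\ell^{\tau_\epsilon}-\mathcal D_\ell^{\tilde\tau_\epsilon}=\epsilon\mu+O(\epsilon^2),\qquad \mathcal S_\ell^{\tau_\epsilon}-\mathcal S_\ell^{\tilde\tau_\epsilon}=\epsilon\,\frac\ell a\Big[G^{-1}\sum_{n=0}^\ell b_n(a)\mu_n\Big]_\ell.$$

*Proof.* Let $\mathcal X$ be the space of exchangeable signed measures on $\mathcal V^\ell$ of mass zero. The tensors $p^{\otimes\ell}$, with $p$ a topic, span all symmetric tensors, because the cone over the simplex has nonempty interior. Hence each $\nu\in\mathcal X$ equals $\int p^{\otimes\ell}\,d(\sigma-\tilde\sigma)$ for two finitely supported positive measures $\sigma,\tilde\sigma$ of the same mass $t$. Put

$$\tau_\epsilon=(1-\epsilon t)\tau_0+\epsilon\sigma,\qquad\tilde\tau_\epsilon=(1-\epsilon t)\tau_0+\epsilon\tilde\sigma.$$

Their single-topic distributions differ by $\epsilon\nu$. Let $L^\nu=\sum_{n=1}^\ell\nu_n/n$, where the $\nu_n$ are the marginals of $\nu$. By Lemma 2, for $n\le\ell$,

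$$\mathcal D_n^{\tau_\epsilon}-\mathcal D_n^{\tilde\tau_\epsilon}=\epsilon\,T_n\nu+O(\epsilon^2),\qquad T_n\nu:=\frac{a[GL^\nu]_n}{b_n(a)}.$$

In particular $T_\ell\nu$ lies in $\mathcal X$ and has marginals $T_n\nu$. The linear map $T_\ell:\mathcal X\to\mathcal X$ is injective by Theorem 4, so it is onto. Choose $\nu$ with $T_\ell\nu=\mu$. Then $aGL^\nu=\sum_nb_n(a)\mu_n$ up to degree $\ell$, and dividing by $G$ gives the stated formula for $\nu$. □

Our base model is uniform on $J>a$ topics, the $i$th being the point mass on word $i$. For this model,

$$H:=G^{-1}=\prod_{i=1}^J(1-f_i)^{a/J}.$$

All nonconstant coefficients of $(1-z)^{a/J}$ are negative. Therefore $\sum_n\|H_n\|_1z^n=(2-(1-z)^{a/J})^J$, which tends coefficientwise to $(1-z)^{-a}$. That is,

$$\|H_n\|_1\to b_n(a)\qquad\text{as }J\to\infty. \tag{2}$$

**Theorem 7.** *For all $a>0$ and $\ell\ge1$, $\ \kappa_\ell(a)=\sup_K\kappa^{\rm u}_\ell(a,K)=\Lambda_\ell(a)$.*

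*Proof.* Take $m=J+2$ and apply Lemma 6 to the base model, with $\mu=f_{J+1}^\ell-f_{J+2}^\ell$. Then $\mu_n=f_{J+1}^n-f_{J+2}^n$. These two variables do not occur in $H$, so there is no cancellation in $H\sum_nb_n(a)\mu_n$. As $\epsilon\downarrow0$, the ratio of the single-topic distance to the LDA distance tends to

$$\frac\ell a\sum_{n=1}^\ell b_n(a)\,\|H_{\ell-n}\|_1.$$

By (2), this tends to $\frac\ell a(b_\ell(2a)-b_\ell(a))=\Lambda_\ell$ as $J\to\infty$.

The ratio is continuous in the weights and the topics wherever it is defined. We may therefore round all weights to multiples of some $1/K$, and then repeat topics to make both models uniform. By Lemma 2, splitting a topic into copies changes neither distribution. A further small perturbation makes the topics distinct, if desired. □

## 5 Upper bounds for $K$ topics

We now fix $K\ge2$. We first estimate $L-\tilde L$ along a ray $z\mapsto zf$, where its derivative is a rational function of bounded degree. We then convert these estimates into a bound on the distance between document distributions.

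### 5.1 Estimates along a ray

In this subsection $\ell\ge4K$, both models have $K$ topics, and $\lesssim$ hides constants that depend only on $K$ and $a$.

Fix $f\in\mathbf C^m$ with $\|f\|_\infty\le1$. For $k\le K$ put $x_k=\langle p_k,f\rangle$ and $x_{K+k}=\langle\tilde p_k,f\rangle$. These $2K$ numbers lie in the closed unit disc. Let $\rho_k=|1-x_k|\in[0,2]$. For $0\le u\le1$, the quantity $|1-x_k(1-u)|$ is at least $u$ and at least $\rho_k-u$. Hence

$$\tfrac13(u+\rho_k)\le|1-x_k(1-u)|\le u+\rho_k. \tag{3}$$

Write $G(z)$, $\tilde G(z)$, $\Delta(z)$ for the values of our series at $zf$, where $|z|<1$. Define

$$Q=\prod_{k\le K}(1-x_kz),\qquad\tilde Q=\prod_{k>K}(1-x_kz),\qquad R=\frac{G'}G-\frac{\tilde G'}{\tilde G},\qquad W=Q\tilde QR.$$

With $c_k=w_k$ and $c_{K+k}=-\tilde w_k$, Lemma 2 gives $R=a\sum_kc_kx_k/(1-x_kz)$. So $W$ is a polynomial of degree less than $2K$. Since $\sum_kc_k=0$, we also have

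$$zR(z)=a\sum_{k=1}^{2K}\frac{c_k}{1-x_kz}. \tag{4}$$

The number $\eta$ controls the coefficients of $\Delta$ only up to degree $\ell$. This suffices because $W$ has low degree.

**Lemma 8.** *For $1/\ell\le u\le1$,*

$$|R(1-u)|\lesssim\frac\eta u\prod_{k=1}^K\Big(1+\frac{\rho_k}u\Big)^{aw_k}.$$

*Proof.* Let $\Delta_*$ be the Taylor polynomial of $\Delta(z)$ of degree $\ell$, and let

$$F=\frac{Q\tilde Q}G\Big(\Delta_*'-\Delta_*\frac{\tilde G'}{\tilde G}\Big).$$

This function is holomorphic in the unit disc. By Observation 3, it has the same Taylor coefficients as $W$ in all degrees below $\ell$.

Put $r=1-u$. The $i$th coefficient of $\Delta_*$ has modulus at most $\eta b_i(a)$. So on $|z|=r$ we have $|\Delta_*|\le\eta u^{-a}$ and $|\Delta_*'|\le a\eta u^{-a-1}$, and also $|\tilde G'/\tilde G|\le a/u$. Moreover, $|1-x_kre^{\mathrm it}|\le|1-x_kr|\,(1+|t|/u)$. With $n=\max\{4K,1/u\}\le\ell$, these bounds give

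$$|F(re^{\mathrm it})|\le2a\eta\,u^{-a-1}\,\Big|\frac{Q\tilde Q}G(r)\Big|\,(1+n|t|)^{a+2K}.$$

Fix a smooth function $\chi$ that equals $1$ on $[0,\frac12]$ and vanishes outside $(-1,1)$. Let $\Xi(t)=\sum_{j\in\mathbf Z}\chi(j/n)e^{-\mathrm ijt}$. Poisson summation gives $\Xi(t)=n\sum_j\hat\chi(n(t+2\pi j))$. Since $\hat\chi$ decays faster than any power, $|\Xi(t)|\lesssim n(1+n|t|)^{-a-2K-2}$ for $|t|\le\pi$.

Now $\chi(j/n)=1$ for $0\le j\le2K$, and $\chi(j/n)=0$ for $j\ge\ell$. Therefore

$$|W(r)|=\Big|\frac1{2\pi}\int_{-\pi}^\pi F(re^{\mathrm it})\,\Xi(t)\,dt\Big|\lesssim\eta\,u^{-a-1}\Big|\frac{Q\tilde Q}G(r)\Big|.$$

Divide by $|Q\tilde Q(r)|$, and use (3) to get $1/|G(r)|\le\prod_{k\le K}(u+\rho_k)^{aw_k}$. □

We need a bound at the point $r_0:=1-1/\ell$. It is often better to apply Lemma 8 at a larger $u$ and then extrapolate. For polynomials $P$ of degree at most $2K$, rescaling and the equivalence of norms in finite dimension give

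$$\max_{0\le v\le2u}\big(|P(1-v)|+u|P'(1-v)|\big)\lesssim\max_{u\le v\le2u}|P(1-v)|. \tag{5}$$

**Lemma 9.** *(i) $|R(r_0)|\lesssim\eta\,\ell^{1+\min\{a,2K-3\}}$.*

*(ii) Let $\alpha=a/K$ and $\gamma=\gamma(K,\alpha)$. There is $\eta_0=\eta_0(K,a)>0$ such that, if both models are uniform and $\eta\ell^\gamma\le \eta_0$, then $|R(r_0)|\lesssim\eta\,\ell^{1+\gamma}$.*

*Proof.* (i) Lemma 8 with $u=1/\ell$ gives $|R(r_0)|\lesssim\eta\ell^{1+a}$.

For the other bound, exchange the two models if necessary so that $\rho:=\max_{k\le K}\rho_k\le\max_{k>K}\rho_k$. Put $u=\max\{1/\ell,\rho/4\}\le\frac12$. By Lemma 8, $|R(1-v)|\lesssim\eta/u$ for $u\le v\le2u$. If $u=1/\ell$, we are done. Otherwise we apply (5) to $W$ and use (3), obtaining

$$|R(r_0)|\lesssim\frac\eta u\prod_{k=1}^{2K}\frac{u+\rho_k}{1/\ell+\rho_k}.$$

Every factor is at most $u\ell$. Two factors, one from each model, have $\rho_k\ge4u$ and so are at most $2$. Hence $|R(r_0)|\lesssim\eta\,u^{2K-3}\ell^{2K-2}\le\eta\,\ell^{2K-2}$.

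(ii) Note that $0<\gamma\le K-1$, and let $j=\lfloor\gamma\rfloor$. Since $\min\{j+1,(K-j-1)\alpha\}\le\gamma<j+1$, we have $(K-j-1)\alpha\le\gamma$. Order the topics of the first model so that $\rho_1\le\dots\le\rho_K$, and put $u=\max\{1/\ell,\rho_{j+1}/4\}\le\frac12$.

For uniform models $R=\alpha h'$, where $h=\log(\tilde Q/Q)$ and $h(0)=0$. Let $u\le v\le1$. Then $1+\rho_k/v\le5$ for $k\le j+1$, and $1+\rho_k/v\le3/v$ for all $k$. So Lemma 8 gives $|h'(1-v)|\lesssim\eta v^{-1-\gamma}$. Integrating,

$$|h(1-v)|\lesssim\eta u^{-\gamma}\le\eta\ell^\gamma\qquad(u\le v\le1).$$

For small $\eta_0$ we thus have $|h|\le1$ on this range. The polynomial $P=\tilde Q-Q=Q(e^h-1)$ then satisfies $|P(1-v)|\lesssim\eta u^{-\gamma}\prod_{k\le K}(u+\rho_k)$ for $u\le v\le2u$.

For $k>j$ we have $u+\rho_k\le2(1/\ell+\rho_k)$. For $k\le j$ we have $u+\rho_k\le u\ell\,(1/\ell+\rho_k)$. Hence (5) and (3) give

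$$|P(r_0)|+u|P'(r_0)|\lesssim\eta u^{-\gamma}(u\ell)^j\,|Q(r_0)|\le\eta\ell^\gamma\,|Q(r_0)|.$$

For small $\eta_0$ this implies $|\tilde Q(r_0)|\ge|Q(r_0)|/2$. Finally, $h'=(P'-PQ'/Q)/\tilde Q$, while $1/u\le\ell$ and $|Q'(r_0)/Q(r_0)|\le K\ell$. It follows that $|h'(r_0)|\lesssim\eta\ell^{1+\gamma}$. □

### 5.2 From rays to documents

The following auxiliary lemma returns us to document distributions, at a cost that depends on neither $\ell$ nor $m$.

**Lemma 10.** *Let $\ell\ge2$, let $p_1,\dots,p_M$ be topics, and let $c_1,\dots,c_M\in\mathbf R$. Put*

$$\varepsilon=\frac1\ell\,\sup\Big\{\Big|\sum_k\frac{c_k}{1-\langle p_k,f\rangle}\Big|\ :\ f\in\mathbf C^m,\ \|f\|_\infty\le1-\frac1\ell\Big\}.$$

*Then $\|\sum_kc_kp_k^{\otimes\ell}\|_1\le C_M\,\varepsilon$, where $C_M$ depends only on $M$.*

*Proof.* In this proof, $\lesssim$ hides constants that depend only on $M$.

*Step 1: local norms.* For a topic $p$, let $\mathcal B_p=\{g\in[-1,1]^m:\langle p,g^2\rangle\le1/\ell\}$, with squares taken entrywise. This is a symmetric convex body. It defines a norm $\|v\|_{(p)}=\max_{g\in\mathcal B_p}\ell\langle v,g\rangle$ on $\mathbf R^m$. For every real $g$,

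$$\ell\,|\langle v,g\rangle|\le\|v\|_{(p)}\max\big\{\|g\|_\infty,\sqrt{\ell\langle p,g^2\rangle}\big\}. \tag{6}$$

If $q$ is a topic with $\|q-p\|_{(p)}\le1$, then the norms at $p$ and $q$ are within a factor $2$ of each other. Indeed, if $g\in\mathcal B_p$ then $g^2\in\mathcal B_p$, so $\ell\langle q,g^2\rangle\le2$ and $g/2\in\mathcal B_q$. Conversely, let $g\in\mathcal B_q$ and $s=\sqrt{\ell\langle p,g^2\rangle}$. Applying (6) to $g^2$ gives $s^2\le1+\max\{1,s\}$, so $s\le2$ and $g/2\in\mathcal B_p$.

Next, let $v,v'$ be real vectors whose entries sum to zero, and let $b=\|v\|_{(p)}+\|v'\|_{(p)}$. We claim that

$$\|(p+v+\mathrm iv')^{\otimes\ell}\|_1=\|p+v+\mathrm iv'\|_1^\ell\le e^{2b+b^2/2}. \tag{7}$$

Choose $f=1-h+\mathrm ig$, with $h,g$ real and all $|f_i|=1$, so that $\|p+v+\mathrm iv'\|_1=\langle p+v+\mathrm iv',f\rangle$. Then $h^2+g^2=2h$. Put $s=\ell\langle p,h\rangle$. Taking real parts and using (6),

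$$\ell\big(\|p+v+\mathrm iv'\|_1-1\big)=-s-\ell\langle v,h\rangle-\ell\langle v',g\rangle\le-s+b\max\{2,\sqrt{2s}\}\le2b+b^2/2 .$$

This proves (7).

*Step 2: clusters.* Let $\lambda=16M^2$. One of the $M^2$ intervals $(\lambda^{-i-1},\lambda^{-i}]$, $0\le i<M^2$, contains none of the numbers $\|p_k-p_j\|_{(p_j)}$. Call it $(\delta,\lambda\delta]$. Write $j\sim k$ if $\|p_k-p_j\|_{(p_j)}\le\delta$. By Step 1, reversing a related pair gives a distance at most $2\delta$, and chaining two related pairs gives a distance at most $3\delta$. Because of the gap, $\sim$ is an equivalence relation.

It suffices to bound $\|\sum_{k\in\mathcal C}c_kp_k^{\otimes\ell}\|_1$ for a single class $\mathcal C$. Let $p$ be one of its topics, and put $v_k=p_k-p$ for all $k\leq M$. Then $\|v_k\|_{(p)}\le\delta$ for $k\in\mathcal C$, and $\|v_k\|_{(p)}>\lambda\delta$ for $k\notin\mathcal C$.

For $k\notin\mathcal C$, pick $g_k\in\mathcal B_p$ attaining $\|v_k\|_{(p)}$. Let $g_0=\frac1M\sum_{k\notin\mathcal C}\sigma_kg_k\in\mathcal B_p$, with the $\sigma_k$ independent and uniform in $[-1,1]$. Given the other coefficients, $\ell\langle v_k,g_0\rangle$ is uniform in an interval of length $2\|v_k\|_{(p)}/M$. So its modulus is below $\|v_k\|_{(p)}/M^2$ with probability at most $1/M$. Fewer than $M$ indices lie outside $\mathcal C$, so we can fix $g_0$ with

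$$\ell\,|\langle v_k,g_0\rangle|\ge\|v_k\|_{(p)}/M^2\qquad\text{for all }k\notin\mathcal C.$$

*Step 3: the moments of a cluster.* Let $g\in\mathcal B_p$, and let $s$ be real with $|s|\le1/(2M^2)$. Put

$$h=\frac{g_0^2+g^2}2\in\mathcal B_p,\qquad f=1-h+\mathrm i\,\frac{g_0+sg}2,\qquad x=\langle p,f\rangle,\qquad t_k=\ell\langle v_k,f\rangle.$$

Entrywise, $|f|^2\le(1-h)^2+h\le1$. Also $|x|\ge1-1/\ell$. The entries of $v_k$ sum to zero, so $|t_k|\le2\delta$ for $k\in\mathcal C$. For $k\notin\mathcal C$ we have $|t_k|\ge|\mathrm{Im}\,t_k|\ge\|v_k\|_{(p)}/(4M^2)>4\delta$.

With $\zeta=x+t/\ell$, consider

$$\Psi(t):=\sum_{k=1}^M\frac{c_k}{t-t_k}=\frac1{\ell\zeta}\sum_{k=1}^M\frac{c_k}{1-\langle p_k,f/\zeta\rangle}.$$

On the disc of radius $1$ centered at $4x/|x|$ we have $|\zeta|\ge1+2/\ell\ge(1-1/\ell)^{-1}$, and hence $|\Psi|\le\varepsilon$. So the polynomial $\Psi(t)\prod_k(t-t_k)$, of degree less than $M$, is bounded there by $\varepsilon\prod_k(5+|t_k|)$. Up to a factor depending on $M$, the same bound holds on the unit disc.

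On the circle $|t|=3\delta$ we have $|t-t_k|\ge\max\{\delta,|t_k|/4\}\gtrsim5+|t_k|$ for every $k$. Therefore $|\Psi|\lesssim\varepsilon$ on this circle, and for all $n\ge0$,

$$\Big|\sum_{k\in\mathcal C}c_kt_k^n\Big|=\Big|\frac1{2\pi\mathrm i}\oint_{|t|=3\delta}t^n\Psi(t)\,dt\Big|\lesssim\varepsilon\,(3\delta)^n,$$

with a constant independent of $n$.

The sum on the left is a polynomial in $s$ of degree at most $n$. Its coefficient of $s^n$ is $(\mathrm i/2)^n\sum_{k\in\mathcal C}c_k(\ell\langle v_k,g\rangle)^n$. By the extremal property of Chebyshev polynomials, the modulus of this coefficient is at most $(4M^2)^n$ times the maximum modulus of the polynomial on $|s|\le1/(2M^2)$. Since $24M^2\delta\le2$, we get

$$\Big|\sum_{k\in\mathcal C}c_k\big(\ell\langle v_k,g\rangle\big)^n\Big|\lesssim2^n\varepsilon\qquad\text{for all }g\in\mathcal B_p.$$

For independent random signs $\sigma_i$ we have the polarization identity $y_1\cdots y_n=\frac{n^n}{n!}\mathbb E\big[\sigma_1\cdots\sigma_n(\frac1n\sum_i\sigma_iy_i)^n\big]$. As $\mathcal B_p$ is symmetric and convex, it yields

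$$\Big|\sum_{k\in\mathcal C}c_k\prod_{i=1}^n\ell\langle v_k,g^{(i)}\rangle\Big|\lesssim(2e)^n\varepsilon\qquad\text{for all }g^{(1)},\dots,g^{(n)}\in\mathcal B_p. \tag{8}$$

*Step 4: Taylor expansion.* Auerbach's lemma [11] states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $u_1,\dots,u_r$, with $r<M$, be such a basis for the span of $\{v_k:k\in\mathcal C\}$ under $\|\cdot\|_{(p)}$. By Hahn–Banach, each coordinate functional $\xi_i$ has the form $\ell\langle\cdot,g\rangle$ with $g\in\mathcal B_p$.

Expand $(p+\sum_i\xi_iu_i)^{\otimes\ell}=\sum_{\nu\in\mathbf N^r}\Phi_\nu\,\xi^\nu$. By (7), this polynomial has norm $\lesssim1$ on the complex polydisc $|\xi_i|\le4e$. Cauchy's estimates give $\|\Phi_\nu\|_1\lesssim(4e)^{-|\nu|}$. Together with (8),

$$\Big\|\sum_{k\in\mathcal C}c_kp_k^{\otimes\ell}\Big\|_1\le\sum_\nu\|\Phi_\nu\|_1\Big|\sum_{k\in\mathcal C}c_k\,\xi(v_k)^\nu\Big|\lesssim\varepsilon\sum_{\nu\in\mathbf N^r}2^{-|\nu|}\lesssim\varepsilon.\qquad\square$$

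The upper bounds now follow.

**Theorem 11.** *Fix $K\ge2$ and $a=K\alpha>0$. Then $\kappa_\ell(a,K)=O(\ell^{\min\{a,2K-3\}})$ and $\kappa_\ell^{\rm u}(a,K)=O(\ell^{\gamma(K,\alpha)})$.*

*Proof.* For $\ell<4K$, use Theorem 4. Otherwise apply Lemma 10 to the $2K$ topics of the two models, with the coefficients of (4). By (4), $\varepsilon\le\sup_f|R(r_0)|/(a\ell)$, where the supremum is over $\|f\|_\infty\le1$. Lemma 9 then gives both bounds, except in the uniform case with $\eta\ell^\gamma>\eta_0$. In that case $\|\mathcal S_\ell-\tilde{\mathcal S}_\ell\|_1\le2\le(2/\eta_0)\,\eta\ell^\gamma$. □

## 6 Extremal constructions on two words

Both bounds of Theorem 11 are attained with $m=2$, and hence, by adding unused words, with every $m\ge2$. We identify the topic $(x,1-x)$ with $x\in[0,1]$. Each construction places a small cluster of topics near $0$, and hides the difference between the two models in a high moment of that cluster.

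**Lemma 12.** *Fix an integer $j\ge1$ and a real $0<\beta\le a$. Let $\tau_s,\tilde\tau_s$ be models on two words that both converge weakly, as $s\downarrow0$, to $\frac\beta a\delta_1+(1-\frac\beta a)\delta_0$. Put $m_n(s)=\int x^n\,d(\tau_s-\tilde\tau_s)$. Suppose that $m_j(s)\ne0$, and that $m_n(s)/m_j(s)\to0$ for each $n\ne j$. Then, for all $\ell\ge j$,*

$$\lim_{s\downarrow0}\frac{\|\mathcal S_\ell-\tilde{\mathcal S}_\ell\|_1}{\|\mathcal D_\ell-\tilde{\mathcal D}_\ell\|_1}\ge c\,\ell^{\min\{j,\beta\}},\qquad\text{where }c=c(a,\beta,j)>0.$$

*Proof.* Let $A_1=1-f_1$, $A_2=1-f_2$ and $Y=1-A_1/A_2=(f_1-f_2)/(1-f_2)$. For the topic $x$ we have $1-\langle p,f\rangle=A_2(1-xY)$. Hence $L-\tilde L=\sum_{n\ge1}m_n(s)Y^n/n$. Both $G$ and $\tilde G$ tend to $G^*=A_1^{-\beta}A_2^{\beta-a}$. By Lemma 2 we get, coefficientwise,

$$\frac{j}{m_j(s)}(L-\tilde L)\to Y^j,\qquad\frac j{m_j(s)}(G-\tilde G)\to a\,G^*Y^j.$$

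Since $\|[Y^j]_\ell\|_1=2^jb_{\ell-j}(j)$, the limit in the statement equals

$$\frac{2^j\,\ell\;b_{\ell-j}(j)\;b_\ell(a)}{a\,\|[G^*Y^j]_\ell\|_1}.$$

The denominator is nonzero by Theorem 4, and the numerator is $\Theta(\ell^{j+a-1})$.

To bound the denominator, write $G^*Y^j=\sum_{i=0}^j(-1)^i\binom jiA_1^{-(\beta-i)}A_2^{-(a-\beta+i)}$. In degree $\ell$, the $i$th product has norm

$$\sum_{n=0}^\ell|b_n(\beta-i)|\;b_{\ell-n}(a-\beta+i).$$

If $i\le\beta$, this equals $b_\ell(a)$. If $i>\beta$, then $\sum_n|b_n(\beta-i)|$ converges, so the terms with $n\le\ell/2$ contribute $O(\ell^{a-\beta+i-1})$. The other terms contribute $O(\ell^{\beta-i-1}\cdot\ell^{a-\beta+i})=O(\ell^{a-1})$. The denominator is therefore $O(\ell^{a-1+\max\{0,j-\beta\}})$. □

We can now state the sharp result for $K$ topics.

**Theorem 13.** *Fix $K\ge2$ and $a=K\alpha>0$. Then*

$$\kappa_\ell(a,K)=\Theta\big(\ell^{\min\{a,\,2K-3\}}\big),\qquad\kappa^{\rm u}_\ell(a,K)=\Theta\big(\ell^{\gamma(K,\alpha)}\big),$$

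*with constants that depend only on $K$ and $a$. The same holds if the vocabulary is restricted to any given size $m\ge2$.*

*Proof.* The upper bounds are Theorem 11. Both constants are at least $1$, since $\mathcal D_\ell=\mathcal S_\ell$ for a model whose topics all coincide. So it suffices to treat large $\ell$.

*Uniform weights.* Let $j\le K-1$ attain the maximum that defines $\gamma$. Let $y_1,\dots,y_j$ be the roots of $\prod_{k=1}^j(t-k)+\epsilon$, where $\epsilon\ne0$ is so small that they are real and positive. By Newton's identities, $\sum_ky_k^n=\sum_{k\le j}k^n$ for $n<j$ but not for $n=j$. Give $\tau_s$ the topics $s,2s,\dots,js$, and give $\tilde\tau_s$ the topics $sy_1,\dots,sy_j$. Add to both the $K-j$ topics $1-ks$, for $0\le k<K-j$. Then $m_n(s)$ is a constant times $s^n$, and Lemma 12 applies with $\beta=(K-j)\alpha$.

*Arbitrary weights.* Let $j=2K-3$ and

$$\tau_s=(1-s)\,\delta_1+s\,2^{1-j}\sum_{i\text{ even}}\binom ji\delta_{is}.$$

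Define $\tilde\tau_s$ in the same way with $i$ odd. Each model has $K$ topics. Here $m_n(s)=s^{n+1}2^{1-j}\sum_i(-1)^i\binom jii^n$, which vanishes for $n<j$ but not for $n=j$. Lemma 12 applies with $\beta=a$. □

## 7 The reduction on a finite corpus

We now observe $N$ independent documents $d_1,\dots,d_N$ drawn from $\mathcal D_\ell^\tau$. We want to estimate $\langle\varphi,\mathcal S^\tau_\ell\rangle$, the single-topic expectation of a statistic $\varphi:\mathcal V^\ell\to[-1,1]$.

We work with power series modulo terms of degree above $\ell$. Each document gives a series

$$X_i=\sum_{n=0}^\ell b_n(a)\,f_{d_i(1)}\cdots f_{d_i(n)},$$

whose expectation is $G$. For $N\ge\ell$ and any series $A$ with constant term $1$, let

$$\Phi_A=\log A+\sum_{k=1}^\ell\frac{(-1)^{k-1}}{k\binom Nk}\sum_{\substack{I\subseteq[N]\\|I|=k}}\ \prod_{i\in I}\Big(\frac{X_i}A-1\Big).$$

Regard $\Phi_A$ as a function of arbitrary series $X_1,\dots,X_N$ with constant term $1$. It is symmetric, it is affine in each argument, and it equals $\log X$ when all arguments equal $X$. By polarization these properties determine it, so $\Phi_A$ does not depend on $A$. Our estimator is

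$$\hat{\mathcal S}=\frac\ell a\,[\Phi_1]_\ell .$$

It uses only the corpus and $a$, but we are free to analyze it with $A=G$.

**Theorem 14.** *Let $N\ge2\ell\Lambda_\ell^2$. For every model and every $\varphi:\mathcal V^\ell\to[-1,1]$,*

$$\mathbb E\,\hat{\mathcal S}=\mathcal S_\ell,\qquad\mathrm{Var}\,\langle\varphi,\hat{\mathcal S}\rangle\le\frac{4\Lambda_\ell^2}{3N}.$$

*Proof.* For nonempty $I$ with $|I|=k$, put $Z_I=\frac\ell{ak}\big\langle\varphi,[G^{-k}\prod_{i\in I}(X_i-G)]_\ell\big\rangle$. Taking $A=G$ gives

$$\langle\varphi,\hat{\mathcal S}-\mathcal S_\ell\rangle=\sum_{k=1}^\ell(-1)^{k-1}\binom Nk^{-1}\sum_{|I|=k}Z_I.$$

Each $Z_I$ has mean zero in each of its documents separately. So the estimator is unbiased, and the $Z_I$ are pairwise uncorrelated.

The variable $Z_I$ is obtained from $Z'_I=\frac\ell{ak}\big\langle\varphi,[G^{-k}\prod_{i\in I}(X_i-1)]_\ell\big\rangle$ by centering in each document. Centering is an orthogonal projection, so $\mathbb EZ_I^2\le\mathbb E(Z_I')^2$.

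In the notation of the proof of Theorem 4, $G^{-1}(X_i-1)\ll U:=B^2-B$. We have $\mathcal EU=a\sum_{n\geq1}\Lambda_nz^n$, and the coefficients of $U$ in degrees below $\ell$ add up to $b_{\ell-1}(2a+1)-b_{\ell-1}(a+1)\le\Lambda_\ell/2$. Since $\Lambda_n$ increases with $n$,

$$|Z'_I|\le\frac\ell{ak}\,[z^\ell]\,U^k=\frac1a\,[z^\ell]\,\big(U^{k-1}\mathcal EU\big)\le\Lambda_\ell\,(\Lambda_\ell/2)^{k-1}.$$

For $k<\ell$ we have $\binom N{k+1}/\binom Nk\ge N/(2\ell)\ge\Lambda_\ell^2$. Hence

$$\mathrm{Var}\,\langle\varphi,\hat{\mathcal S}\rangle\le\sum_{k=1}^\ell\frac{\Lambda_\ell^{2k}}{4^{k-1}\binom Nk}\le\frac{\Lambda_\ell^2}N\sum_{k\ge1}4^{1-k}=\frac{4\Lambda_\ell^2}{3N}.\qquad\square$$

### 7.1 Tightness of the variance

With $N$ single-topic documents, the variance would be at most $1/N$. The extra factor of order $\ell^{4a}$ in Theorem 14 cannot be avoided by any unbiased estimator.

**Theorem 15.** *For each $a>0$ there is $c>0$ such that the following holds for all large $\ell$. There are a vocabulary, a uniform model $\tau_0$, and $\varphi:\mathcal V^\ell\to\{-1,1\}$ such that every estimator of $\langle\varphi,\mathcal S_\ell^\tau\rangle$ from $N$ LDA documents that is unbiased for all $\tau$ has variance at least $c\,\ell^{4a}/N$ at $\tau_0$.*

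*Proof.* Let $\tau_0$ be the base model of Section 4.1, on $m=J$ words, with series $G$ and $H=G^{-1}$. Let $\varphi(d)$ be $-1$ raised to the number of distinct words of $d$.

Since $|b_n(-a/J)|\le b_n(a/J)$, we can write $H_\ell(d)=s(d)\,G_\ell(d)$ with $|s|\le1$. Let $\bar s$ be the mean of $s$ under $\mathcal D_\ell^{\tau_0}$, and apply Lemma 6 with $\mu=(s-\bar s)\,\mathcal D_\ell^{\tau_0}$.

The product formula for $H$ gives $\sum_i(1-f_i)\,\partial H/\partial f_i=-aH$. Equivalently, $\sum_i\partial H_{n+1}/\partial f_i=(n-a)H_n$. Deleting one word at a time, and using $(n+1)b_{n+1}(a)=(n+a)b_n(a)$, we find

$$b_n(a)\,\mu_n=\omega_nH_n-\bar s\,G_n,\qquad\omega_n:=\prod_{i=n}^{\ell-1}\frac{i-a}{i+a}.$$

Since $[HG]_\ell=0$, the single-topic expectations of $\varphi$ under the two models of Lemma 6 differ by $\epsilon\Upsilon$, where

$$\Upsilon=\frac\ell a\sum_{n=0}^\ell\omega_n\,\langle\varphi,H_nH_{\ell-n}\rangle.$$

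The expectations of an estimator $T$ under the same two models differ by $\epsilon\,\mathrm{Cov}_{\tau_0}(T,\sum_is(d_i))+o(\epsilon)$. If $T$ is unbiased, the Cauchy–Schwarz inequality gives the Cramér–Rao bound $\mathrm{Var}_{\tau_0}T\ge\Upsilon^2/N$.

It remains to bound $\Upsilon$ from below. The sign of a monomial of $H$ is $-1$ raised to its number of distinct variables. So a monomial of $H_n$ and a monomial of $H_{\ell-n}$ with no common variable contribute positively to $\langle\varphi,H_nH_{\ell-n}\rangle$. By symmetry among the $J$ variables, the other pairs carry at most a fraction $\ell^2/J$ of $\|H_n\|_1\|H_{\ell-n}\|_1$. By (2),

$$\lim_{J\to\infty}\Upsilon=\frac\ell a\sum_{n=0}^\ell\omega_n\,b_n(a)\,b_{\ell-n}(a).$$

In this sum, the terms with $n\le a$ total $O(\ell^{a-1})$ in absolute value, because $|\omega_n|\le1$. All other terms are positive. For large $\ell$ and $\ell/2\le n\le3\ell/4$, the factor $\omega_n$ is bounded below by a positive constant, so these terms total $\Omega(\ell^{2a-1})$. Thus $\Upsilon=\Omega(\ell^{2a})$ when $\ell$ is large and $J$ is large enough in terms of $\ell$. □
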